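# Compact Semialgebraic Problems Take Linear Time Exactly When the Helly Number is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing a fixed semialgebraic function subject to $n$ constraints from a fixed semialgebraic family. Assume that the constraint relation is closed and that the sublevel sets of the function are compact. Convexity is not assumed. Let $h$ be the Helly number, the supremum of the sizes of minimal sets of constraints determining an optimal value. If $h$ is finite, a Las Vegas algorithm that is given $h$ finds an optimal point in expected

$$O(n\log(h+1)+h^{O(1)})$$

arithmetic operations. Conversely, suppose there is such a minimal set of size $m$, where $m$ exceeds a constant. Then for all $n\ge 2m$, every bounded-error randomized computation tree using $+,-,\times,\div$ and sign tests needs depth

$$\Omega(n\log m),$$

even to compare the optimal value with a threshold. The constants depend only on the dimensions and on the number and degrees of the defining polynomials. Thus such a problem can be solved in expected linear time if and only if $h$ is finite. Otherwise it needs $\Omega(n\log n)$ operations for infinitely many $n$.

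## 1 Introduction

Linear programming in fixed dimension takes linear time [Meg84]. Clarkson [Cla95] traced this to a combinatorial fact: a few constraints determine the optimum. He used the same fact for integer programming and for the smallest enclosing sphere, and suggested that the method should apply more widely. For linear programming itself, a deterministic bound of $O(nd^2+d^{50})$ in $d$ variables has now been given [SP26]. The question here is how far linear time extends to other problems.

Several sufficient conditions are known. Clarkson's algorithms apply to LP-type problems [MSW96] and to violator spaces [GMRS08]. Both frameworks require a locality axiom in addition to small bases. Amenta [Ame94] showed that every LP-type problem of bounded dimension yields a Helly-type theorem. She also turned many Helly-type theorems into LP-type problems, and showed that for abstract set systems this is not always possible. In the other direction, $\Omega(n\log n)$ bounds are known for individual problems, such as the width [LW86] and the 2-center [Epp97] of a planar point set. These rest on constructions specific to each problem, combined with Ben-Or's theorem [Ben83].

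This paper gives a necessary and sufficient condition. It covers all semialgebraic problems with a closed constraint relation and compact sublevel sets. Such a problem is solvable in expected $O(n)$ arithmetic operations and comparisons exactly when its Helly number $h$ is finite. More precisely, if $h$ is finite and exceeds a constant, and $n$ exceeds a fixed power of $h$, the complexity is

$$\Theta(n\log h).$$

If $h$ is infinite, the complexity is $\Omega(n\log n)$ for infinitely many $n$. So within this class Clarkson's method is universal: whenever any algorithm takes $o(n\log n)$ operations, a variant of his iterative algorithm takes $O(n)$.

The upper bound combines known ideas. They are reweighting with $\varepsilon$-nets [Cla95, BG95], a large weight multiplier [AKZ19], grouping [Cha96], and the use of a Helly property to replace a vote among several points by one point [KLMY19, BHMZ20]. The last of these makes locality unnecessary. Bousquet et al. [BHMZ20] prove an analogous characterization for the sample complexity of proper learning.

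The lower bound is the main contribution. Its only starting point is one large basis, about whose shape nothing is known. The key idea is to deform the basis until many constraints are simultaneously about to change the answer, at positions that are algebraically in general position. A counting argument then shows that a shallow tree can examine only a small fraction of the inputs placed near those positions. Infinitesimals and dominant monomials were used for randomized trees in [GKMS96], and Grigoriev [Gri99] combined them with derivatives and degree bounds. Those results concern hyperplane arrangements and polyhedra.

The problem and the algorithm are described in §2, and the algorithm is analyzed in §3. The hard instances are built in §4, and the lower bound is proved in §5. Examples and limitations are discussed in §6.

## 2 Semialgebraic programming

### 2.1 The problem

A *problem* consists of semialgebraic sets $X\subset\mathbb R^d$, $B\subset\mathbb R^k$ and $\Sigma\subset\mathbb R^d\times B$, and a semialgebraic function $f$ on $X$. The members of $B$ are *constraints*. A point $x$ *satisfies* $b$ if $(x,b)\in\Sigma$, and otherwise *violates* $b$. For a list $S$ of $n$ constraints, put

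$$\operatorname{opt}(S)=\min\{f(x)\mid x\in X \text{ satisfies every } b\in S\},$$

with value $+\infty$ if there is no such $x$. Write $X_\theta=\{x\in X\mid f(x)\le\theta\}$.

We assume throughout that the problem is *compact*, meaning that $\Sigma$ is closed in $\mathbb R^d\times B$ and every $X_\theta$ is compact. Then the minimum is attained. Also, if $\operatorname{opt}(S)>\theta$, this remains true after a small perturbation of the constraints within $B$.

A *basis* is a finite set $A\subset B$ such that $\operatorname{opt}(A')<\operatorname{opt}(A)$ for every proper subset $A'$. The *Helly number* $h$ is the supremum of the sizes of bases. Every $S$ contains a basis with the same value. Hence if every $h$ or fewer members of $S$ are satisfied by a common point of $X_\theta$, so is all of $S$.

The *format* of the problem consists of $d$, $k$, and the number and degrees of the polynomials in its description. All constants below depend only on the format. The number $h$ is not bounded in terms of the format.

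An *algebraic computation tree* applies $+,-,\times,\div$ to inputs, real constants and earlier results, and branches on signs. A *randomized tree* is a finite probability distribution on such trees that errs with probability at most $1/3$ on each input. An algorithm using these operations and coin tosses, with expected cost $T$, gives by truncation a randomized tree of depth $O(T)$.

We use standard facts about semialgebraic sets [BCR98, BPR06]. In particular, cylindrical decomposition solves an instance with $r$ constraints in $r^{O(1)}$ operations. The resulting point is algebraic of bounded degree over the data, and can be tested against a constraint in $O(1)$ operations. All output points are represented in this way.

### 2.2 The algorithm

Assume $1\le h<\infty$. (If $h=0$, use $h=1$.) The algorithm is shown in Figure 1, where $\gamma>0$ is a small constant and $w(V)$ is the total weight of $V$.

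Optimal points of samples are chosen arbitrarily, so the loop may never find a point satisfying all of $S$. It stops instead after recording $O(h)$ points. These points describe a set $Y$ of constraints that contains $S$, and the final step solves the problem for all of $Y$ at once.

```
function solve(S, h)

ρ ← ⌈max(8, n^γ)⌉;  ε ← 1/(hρ);  q ← ⌊2h/γ⌋ + 1;
for b ∈ S do w_b ← 1;
repeat
  R ← r = Θ((1/ε) log(1/ε)) independent weighted draws from S;
  if opt(R) = +∞ then return "infeasible";
  x ← any optimal point for R;
  V ← {b ∈ S | x violates b};
  if w(V) ≤ ε w(S) then
    record x;  for b ∈ V do w_b ← ρ w_b;
until q points x_1, ..., x_q are recorded;
θ ← max f(x_i);
Y ← {b ∈ B | fewer than q/h of the x_i violate b};
return a point of X_θ satisfying every b ∈ Y;
```

Figure 1: Reweighting without locality.

## 3 Time complexity analysis

**Lemma 3.1** *The point requested in the last line exists, and it is optimal for $S$.*

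*Proof.* Each recorded point multiplies $w(S)$ by at most $1+1/h$, so $w(S)\le ne^{q/h}$ throughout. If some $b\in S$ were violated by at least $q/h$ recorded points, then $\rho^{q/h}\le ne^{q/h}$. Since $\rho>e^2$, this would give

$$n\ge\rho^{q/(2h)}>\rho^{1/\gamma}\ge n.$$

Thus $S\subset Y$.

Any $h$ or fewer members of $Y$ are together violated by fewer than $q$ recorded points, so some $x_i\in X_\theta$ satisfies them all. Hence every finite subset of $Y$ is satisfied by a point of $X_\theta$. By compactness, so is $Y$. Finally $\theta\le\operatorname{opt}(S)$, because each $x_i$ is optimal for a subset of $S$. □

**Theorem 3.2** *For a compact problem with finite Helly number $h$, the algorithm, given $h$, finds an optimal point or reports infeasibility in expected $O(n\log(h+1)+h^{O(1)})$ operations.*

*Proof.* The sets $\{b\mid x\text{ violates }b\}$ have bounded VC-dimension. By the $\varepsilon$-net theorem [HW87], each iteration records a point or stops with probability at least $1/2$. So the expected number of iterations is $O(h)$.

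For small $\gamma$, drawing and solving the samples costs $h^{O(1)}\sqrt n=O(n+h^{O(1)})$ in all. Sampling is easy because $w(S)=O(n)$, so the weights take only $O(1)$ values. The set $Y$ is described by $O(h)$ polynomials of bounded degree, and the last line takes $h^{O(1)}$ operations by quantifier elimination.

Finding $V$ by direct tests would cost $O(hn)$ in all. To do better, split $S$ into groups of size $g=(h+1)^C$. Map each constraint to its vector of monomials, and build a partition tree for each group [Mat92]. This costs $O(n\log g)$. The violated members of a group can then be listed in $O(g^{1-\kappa})$ operations, plus $O(1)$ per member, for a constant $\kappa>0$. Take $C\ge1/\kappa$, and abandon the listing once its weight exceeds $\varepsilon w(S)=O(n/h)$. Each iteration now spends $O(n/h+h^{O(1)})$ operations on $V$. □

## 4 Hard instances

Fix a basis $A$ of large size $m$. Choose a real $\theta<\operatorname{opt}(A)$ that is at least the value of every proper subset of $A$. From now on, a list of constraints is *feasible* if some point of $X_\theta$ satisfies it.

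As an example, let the constraints remove open intervals from a segment, and let $A$ be a minimal cover. An interval can be moved until a gap is about to open. It then acts as a *switch*: an infinitesimal move one way covers the gap, and the other way leaves it open. We will produce $m^{\Omega(1)}$ independent switches for an arbitrary problem.

### 4.1 Preliminaries

**Infinitesimals.** A *scale* is a sequence $t_1\ll\dots\ll t_r$ of positive infinitesimals in a real closed extension of $\mathbb R$, each smaller than every power of the next. At a scale, a real polynomial has the sign of its dominant term. Quantifier elimination therefore gives the following facts, for any first-order formula $\phi$ with real coefficients.

- **(F1)** The truth of $\phi(t_1,\dots,t_r)$ is the same for all scales of length $r$.
- **(F2)** $\phi(t_1,\dots,t_r,t_{r+1})$ holds if and only if $\phi(t_1,\dots,t_r,\tau)$ holds for all small real $\tau>0$.
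- **(F3)** The real $y$ for which $\phi(t_1,\dots,t_r,y)$ holds form a semialgebraic set.

Points $x$ may have coordinates in the real closure of $\mathbb R(t_1,\dots,t_r)$. Passing to a larger real closed field does not affect feasibility.

**Charts.** A *chart* is an injective, analytic, semialgebraic map $\pi:U\to B$ of bounded format, where $U=(0,1)^\ell$. Every subset of $B$ of bounded format is a union of $O(1)$ images of charts, with $\ell$ at most its dimension.

Let $g_1(x,b),\dots,g_s(x,b)$ be the polynomials in a quantifier-free formula for $\Sigma$. Given a chart, let $\mathcal L$ be the space of functions $g\circ\pi$, where $g$ is a real polynomial of degree at most $1+\sum\deg g_i$. Put $D=\dim\mathcal L=O(1)$. The zero set $Z(g)$ of a nonzero $g\in\mathcal L$ has dimension less than $\ell$.

A finite set $G\subset U$ is *general* if any $D$ or fewer of its points impose independent linear conditions on $\mathcal L$. A nonzero member of $\mathcal L$ then has fewer than $D$ zeros in $G$. For each set $J$ of fewer than $D$ points, fix a nonzero $g_J\in\mathcal L$ vanishing on $J$. A general set $G$ remains general after adding a point that lies on no $Z(g_J)$ with $J\subset G$.

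**Shadows.** For a point $x$, expand $g_i(x,\pi(\cdot))$ in a fixed basis of $\mathcal L$. If the coefficient vector is zero, put $\omega_i=0$. Otherwise normalize it to length one and take its standard part, obtaining a nonzero $\omega_i\in\mathcal L$. The tuple $\omega(x)=(\omega_1,\dots,\omega_s)$ is the *shadow* of $x$.

Each $\omega_i$ comes from a polynomial of degree at most $\deg g_i$. So the product $g_\omega$ of the nonzero $\omega_i$ is a nonzero member of $\mathcal L$. It depends continuously on $\omega$. Call $Z(g_\omega)$ the *wall* of $\omega$. The rest of $U$ splits into open sets $\operatorname{In}(\omega)$ and $\operatorname{Out}(\omega)$, according to whether the signs of the $\omega_i$ make the formula for $\Sigma$ true or false.

Two properties will be used repeatedly.

- If $y$ is infinitely close to a point of $\operatorname{In}(\omega(x))$, then $x$ satisfies $\pi(y)$. If $y$ is infinitely close to a point of $\operatorname{Out}(\omega(x))$, then $x$ violates $\pi(y)$.
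- A connected set that avoids the wall lies wholly in $\operatorname{In}(\omega)$ or wholly in $\operatorname{Out}(\omega)$.

We also use the fact that a directed graph with out-degrees less than $D$ has an independent set containing at least a $1/(2D)$ fraction of its vertices.

### 4.2 The construction

Three lemmas are needed. The first gives many members of $A$ room to move, the second makes one switch, and the third makes many.

**Lemma 4.1** *There are a chart $\pi$ with $\ell\ge1$ and a set $A_1\subset U$ of $m^{\Omega(1)}$ points with $\pi(A_1)\subset A$. There are also disjoint closed balls $O_a\subset U$ centered at the points $a\in A_1$, and real points $p_a\in X_\theta$, such that:*

1. *no nonzero member of $\mathcal L$ has zeros in $D$ of the balls;*
2. *$A$ stays infeasible when every $\pi(a)$ is replaced by an arbitrary member of $\pi(O_a)$;*
3. *$p_a$ satisfies $A\setminus\{\pi(a)\}$, and $O_{a'}\subset\operatorname{In}(\omega(p_a))$ for all $a'\ne a$.*

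*Proof.* Some chart covers $m'=\Omega(m)$ members of $A$. Let $G$ be a maximal general subset of their preimages. If $|G|<(m')^{1/(2D)}$, then $O(\sqrt{m'})$ sets $Z(g_J)$ cover the remaining preimages, and one of them contains $\Omega(\sqrt{m'})$. Its image has bounded format and smaller dimension, so we repeat the argument in that image. This can happen at most $k$ times, and for large $m$ it cannot reach dimension zero. We obtain a chart and a general set $G$ of size $m^{\Omega(1)}$.

Small enough balls around the points of $G$ satisfy (1), by compactness of the unit sphere of $\mathcal L$. They satisfy (2) because infeasibility survives small perturbations.

Choose $p_a\in X_\theta$ satisfying $A\setminus\{\pi(a)\}$. Its wall meets fewer than $D$ balls, and each remaining ball $O_{a'}$ with $a'\ne a$ lies in $\operatorname{In}(\omega(p_a))$. Draw an edge from $a$ to $a'\neq a$ when this wall meets $O_{a'}$, and let $A_1$ be a large independent set. □

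A *state* consists of a scale, a list $F$ of constraints, and a set of balls $O_a$ called *free*. Each member of $F$ either belongs to $A$ or has the form $\pi(\zeta(t))$. Here $t$ belongs to the scale, and $\zeta$ is a real semialgebraic curve, possibly constant, with a *limit point* $\zeta(0^+)\in U$.

A *choice* $y$ selects a real point $y_a$ in each free ball. Write $F(y)$ for $F$ together with all the $\pi(y_a)$. A state is *infeasible* if $F(y)$ is infeasible for every choice. Initially the scale is empty, $F=A\setminus\pi(A_1)$, and all balls are free. This state is infeasible.

To *fix* a free ball is to remove it from the free set and add $\pi(\zeta(t))$ to $F$. Here $\zeta$ lies in the ball, and is either constant or evaluated at a new largest infinitesimal $t$. Several balls may be fixed at once with the same $t$. By (F2), fixing balls and adding constraints preserve infeasibility.

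**Lemma 4.2** *Suppose that a state is infeasible, $O_a$ and $O_{a'}$ are distinct free balls, and $p_a$ satisfies $F$. Let $C\subset U$ be open, connected and semialgebraic, and let it meet the interiors of both balls. Then one can discard $O_a$, add $O(1)$ constraints with limit points in $C$, and fix $O(1)$ balls, with the following result. There are $\beta\in C$, a signed coordinate vector $u$, and $x\in X_\theta$ such that:*

1. *$F(y)\cup\{\pi(\beta+\tau u)\}$ is infeasible for every choice $y$ and all small real $\tau>0$;*
2. *$x$ satisfies $F$, and $\operatorname{In}(\omega(x))$ contains every free ball, as well as $\beta-\tau u$ for all small real $\tau>0$.*

*Proof.* Discard $O_a$. Now $F(y)\cup\{\pi(b)\}$ is infeasible for every choice $y$ and every real $b\in O_a$, and the operations below preserve this.

Choose $D$ real points of $C\cap O_{a'}$ such that no nonzero member of $\mathcal L$ vanishes at all of them, and add their images to $F$. For the current state, define

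$$\mathcal W=\{\omega(x)\mid x\in X_\theta\text{ satisfies }F(y)\text{ for some choice }y\},$$

$$L=\operatorname{span}\{g_\omega\mid\omega\in\mathcal W\},$$

$$Q=\{b\in C\mid F(y)\cup\{\pi(b)\}\text{ is feasible for some choice }y\}.$$

At first $\mathcal W$ contains $\omega(p_a)$. We show that if $\mathcal W$ is nonempty, we can either finish, or lower $\dim L$ while keeping $\mathcal W$ nonempty. Since $1\le\dim L\le D$, this proves the lemma.

The set $Q$ is semialgebraic by (F3), and it misses $O_a$. It also has interior. Indeed, for $\omega\in\mathcal W$, one of the $D$ added points is off the wall and so lies in $\operatorname{In}(\omega)$, and $C\cap\operatorname{In}(\omega)\subset Q$.

Stratify $C$ compatibly with $Q$. Removing the strata of codimension at least two leaves $C$ connected. Hence some smooth piece of hypersurface has $Q$ on one side and its complement on the other. Some coordinate direction is transversal to part of this piece. Short segments in that direction fill an open set, so a given nonzero member of $L$ cannot vanish on all of them. We obtain $\beta$ and $u$ such that

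$$\beta-\tau u\in Q,\qquad \beta+\tau u\notin Q\qquad\text{for small }\tau>0,$$

and such that $g(\beta-\tau u)$ is not identically zero for some $g\in L$. Let $\mu$ be the least order of vanishing of $g(\beta-\tau u)$ at $\tau=0$, over $g\in L$. The coefficient of $\tau^\mu$ defines a nonzero linear functional $\lambda$ on $L$.

*Case 1: some $\omega\in\mathcal W$ has $\beta-\tau u\in\operatorname{In}(\omega)$ for all small $\tau>0$.* Take a corresponding $x$ and $y$. Fewer than $D$ free balls meet the wall; fix these at the points of $y$. The other free balls lie in $\operatorname{In}(\omega)$. Both conclusions now hold.

*Case 2: there is no such $\omega$.* By semialgebraic selection, there is a semialgebraic family of choices $y(\tau)$ making $F(y(\tau))\cup\{\pi(\beta-\tau u)\}$ feasible for small $\tau$. Let $t$ be a new largest infinitesimal. By (F2), some $x\in X_\theta$ satisfies $F(y(t))\cup\{\pi(\beta-tu)\}$.

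Add $\pi(\beta-tu)$ to $F$. Fix, at the points of $y(t)$, the fewer than $D$ free balls that meet the wall of $\omega(x)$. Every other free ball lies in $\operatorname{In}(\omega(x))$. So the new set $\mathcal W'$ contains $\omega(x)$.

Let $\omega'\in\mathcal W'$, with choice $y'$, and let $\eta>0$ be real. Some point of $X_\theta$ satisfies the new list $F(y')$ and has normalized coefficient vectors within $\eta$ of $\omega'$. This is a first-order statement, so by (F2) it remains true with $t$ replaced by any small real $\tau$. Therefore there are $\omega_\nu\in\mathcal W$ and real $\tau_\nu>0$ with

$$\omega_\nu\to\omega',\qquad\tau_\nu\to0,\qquad\beta-\tau_\nu u\notin\operatorname{Out}(\omega_\nu).$$

In particular $g_{\omega'}\in L$.

Suppose $\lambda(g_{\omega'})\ne0$. Uniformly for $g\in L$,

$$g(\beta-\tau u)=\tau^\mu\bigl(\lambda(g)+O(\tau\|g\|)\bigr).$$

So for some $\tau_0>0$ and all large $\nu$, the segment $\{\beta-\tau u\mid0<\tau\le\tau_0\}$ avoids the wall of $\omega_\nu$. It contains $\beta-\tau_\nu u$, and hence lies in $\operatorname{In}(\omega_\nu)$. This contradicts the case assumption. Thus the new span lies in $\ker\lambda$, and its dimension is smaller. □

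**Lemma 4.3** *There are an integer $\Delta=m^{\Omega(1)}$, points $\beta_1,\dots,\beta_K\in U$ with $\Omega(\Delta^\ell)\le K\le m/10$, a signed coordinate vector $u$, and a scale with distinguished members $\sigma_1,\dots,\sigma_K$. There is also a nonempty list $F$ of at most $3m/2$ constraints, of the form above and not involving the $\sigma_i$, such that:*

1. *for each $i$, some polynomial $P_i$ of degree at most $\Delta$ is $1$ at $\beta_i$ and $0$ at the other $\beta_j$;*
2. *$F\cup\{\pi(\beta_i+\sigma_iu)\mid 1\le i\le K\}$ is infeasible;*
3. *for each $i$, some $x_i\in X_\theta$ satisfies $F$, satisfies $\pi(y)$ whenever $y$ is infinitely close to a $\beta_j$ with $j\ne i$, and satisfies $\pi(\beta_i-\sigma u)$ for every $\sigma$ that could replace $\sigma_i$ in the scale.*

*Proof.* Put $\Delta=\lfloor m^\alpha\rfloor$ for a small constant $\alpha>0$, and $M=\binom{\Delta+\ell}{\ell}$. There will be $M$ rounds. Each applies Lemma 4.2 and then adds one more constraint. Let $c_0=O(1)$ bound both the number of constraints added and the number of balls removed in a round.

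The sets $\{a\in A_1\mid y\notin\operatorname{In}(\omega(p_a))\}$, for $y\in U$, have bounded VC-dimension. By the $\varepsilon$-net theorem there is $A_2\subset A_1$, of size $O(M\log M)$, with the following property. Any $y$ that lies in $\operatorname{In}(\omega(p_a))$ for all $a\in A_2$ does so for all but $|A_1|/(4c_0M)$ of the $a\in A_1$. Begin by fixing the balls of $A_2$ at their centers.

Call $a$ *live* if $O_a$ is free and $p_a$ satisfies $F$. Before round $i$, we maintain three conditions: the state is infeasible, at least half of $A_1$ is live, and every free ball lies in $\operatorname{In}(\omega(x_j))$ for all $j<i$.

In round $i$, choose a nonzero polynomial $q_i$ of degree at most $\Delta$ that vanishes at $\beta_1,\dots,\beta_{i-1}$. This is possible since $i\le M$. Remove from $U$:

- the zero set of $q_i$;
- the sets $Z(g_J)$, for $J\subset\{\beta_1,\dots,\beta_{i-1}\}$ with $|J|<D$;
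- the walls of $\omega(p_a)$ for $a\in A_2$, and of $\omega(x_j)$ for $j<i$.

The remainder is dense and has $M^{O(1)}$ connected components. For small $\alpha$, this is fewer than $|A_1|/2$. So one component $C$ meets the interiors of the balls of two live elements. It follows that $C$ lies in $\operatorname{In}(\omega(p_a))$ for all $a\in A_2$, and in $\operatorname{In}(\omega(x_j))$ for all $j<i$.

Apply Lemma 4.2 to obtain $\beta_i,u_i,x_i$. Add the *switch* $\pi(\beta_i+\sigma_iu_i)$, where $\sigma_i$ is a new largest infinitesimal. By (F2) the state is again infeasible.

It remains to count live elements. A constraint obtained by fixing a ball is satisfied by the points $p_a$ of all the other balls. Every other added constraint has its limit point in the component $C$ of its round, so at most $|A_1|/(4c_0M)$ of the $p_a$ violate it. Hence at most $|A_1|/4+O(M\log M)$ elements ever cease to be live. This is less than half, so all $M$ rounds can be carried out.

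Finally fix the remaining balls at their centers. There are at most $m+c_0M\le3m/2$ constraints, and they are infeasible. The point $x_i$ satisfies all of them except its own switch. It satisfies the earlier ones by Lemma 4.2, and the later ones have limit points in $\operatorname{In}(\omega(x_i))$.

Consequently, for $j\ne i$, the point $\beta_j$ lies in $\operatorname{In}(\omega(x_i))$ or on its wall. The $\beta_j$ form a general set, so fewer than $D$ lie on that wall. Choose $K\ge M/(4\ell D)$ indices with a common direction $u$, such that no chosen $\beta_j$ lies on the wall of a chosen $x_i$ with $i\neq j$. Renumber them, and let $F$ consist of all constraints except their switches.

Statement (2) is now immediate. Statement (1) holds because the matrix $(q_i(\beta_j))$ is triangular with nonzero diagonal. For the last part of (3), note that $x_i$ is definable over the infinitesimals preceding $\sigma_i$, and satisfies $\pi(\beta_i-\tau u)$ for all small real $\tau$. Apply (F2). □

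## 5 The lower bound

### 5.1 The inputs

Let $N\ge2m$ be the total number of constraints. In this section, $n$ denotes a multiple of $K$ between $N/5$ and $N/4$. Pad $F$ to length $N-n$ by repetition. Immediately after each $\sigma_i$, insert new infinitesimals $\varepsilon_{1i}\ll\dots\ll\varepsilon_{ni}$ into the scale.

For a *coloring* $c\in\{1,\dots,K\}^n$ and signs $z\in\{-1,+1\}^n$, let $I(c,z)$ consist of $F$ and the constraints

$$b_j=\pi\bigl(\beta_{c(j)}+z_j\,\varepsilon_{j,c(j)}\,u\bigr),\qquad j=1,\dots,n.$$

By Lemma 4.3 and (F1),

$$I(c,z)\text{ is infeasible}\iff\text{every color has an index }j\text{ with }z_j=+1.\tag{1}$$

Fix a randomized tree of depth $T$. By carrying numerators and denominators, we may assume that it has no divisions, at the cost of a constant factor in $T$. Every tested quantity is then a polynomial in the input.

Replace the parameters of the curves in $F$ by suitable powers, so that these curves are analytic at zero. Given $c$, substitute these curves and $b_j=\pi(\beta_{c(j)}+\xi_ju)$ into a tested polynomial. The result is a convergent power series in the $\xi_j$ and the curve parameters. Give $\xi_j$ the magnitude of $\varepsilon_{j,c(j)}$. If the series is nonzero, it has a dominant monomial. Say that the test *examines* $j$ if $\xi_j$ occurs in that monomial.

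To obtain real inputs, replace the $l$-th infinitesimal by $\nu^{-w_l}$, where $\nu$ is large and the positive integers $w_1,w_2,\dots$ decrease rapidly. Only finitely many formulas and series are involved. By Dickson's lemma, the monomials of each series are multiples of finitely many of them. So the $w_l$ can be chosen to make the following true as $\nu\to\infty$:

- statement (1) holds for the real inputs;
- each nonzero series equals its dominant term times $1+o(1)$, uniformly over complex arguments with the prescribed absolute values.

In particular, for fixed $c$ and large $\nu$, the outcome of a test depends only on the signs $z_j$ of the indices it examines.

### 5.2 The analysis

The first lemma says that a dominant monomial involving every variable forces the gradient to take nearly every direction. Its proof adapts the vector field argument familiar from the theory of polar curves [Le73].

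**Lemma 5.1** *Let $0<\delta\le1$, and let $\varphi$ be holomorphic on the ball $|\xi|<\eta$ in $\mathbb C^r$. Suppose that on a torus $\{|\xi_j|=\rho_j>0\}$ contained in $|\xi|\le\eta\delta/4$,*

$$\left|\frac{\varphi(\xi)}{a\,\xi_1^{\mu_1}\cdots\xi_r^{\mu_r}}-1\right|\le\frac12,$$

*where $a\ne0$ and every $\mu_j\ge1$. Then for each linear form $\lambda$ of norm one, there is a point of the ball at which the distance from $\lambda$ to $\mathbb C\,d\varphi$ is less than $\delta$.*

*Proof.* Suppose not. That distance is the norm of $\lambda$ on $\ker d\varphi$. So at each point there is $v\in\ker d\varphi$ with $\lambda(v)=1$ and $|v|\le1/\delta$. A partition of unity gives a smooth vector field $v$ on $\{\varphi\ne0\}$ with

$$\lambda(v)=1,\qquad|v|\le1/\delta,\qquad|d\varphi(v)|<|\varphi|.$$

Move each point $\xi^0$ of the torus for unit time along $\dot\xi=-\lambda(\xi^0)v(\xi)$. It stays in $|\xi|\le\eta/2$, and $\log|\varphi|$ changes by a bounded amount. So the motion is defined throughout, and it ends in the hyperplane $\lambda=0$.

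The form $\xi_1^{\mu_1-1}\cdots\xi_r^{\mu_r-1}\,d\xi_1\wedge\dots\wedge d\xi_r/\varphi$ is holomorphic and closed on $\{\varphi\ne0\}$. Its restriction to a complex hyperplane is zero. By Stokes' theorem, its integral over the torus is zero. But that integral is $(2\pi i)^r/a$ times the mean of $a\xi^\mu/\varphi$, and this mean has positive real part. □

The next lemma uses three algebraic facts.

- All first partial derivatives of a polynomial computed in $T$ operations can be computed together in $O(T)$ operations [BS83].
- Let a rational map be computed in $T$ operations on an irreducible variety $\Gamma$. The closure of its graph has degree at most $2^T\deg\Gamma$. This is the degree bound that follows from Bézout's inequality [Str73, Hei83].
- On an irreducible affine variety $G$ of dimension $s$, the polynomials of degree at most $q$ span a space of dimension at most $\binom{q+s}{s}\deg G$ [Cha89].

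Call $c$ *bad* for a deterministic tree if, for some $z$, the tests on the path of $I(c,z)$ together examine at least $n/100$ indices.

**Lemma 5.2** *A deterministic tree of depth $T$ has at most $2^{O(T+n)}K^n\Delta^{1-n/100}$ bad colorings.*

*Proof.* For each bad coloring choose a corresponding $z$. Record the path, the set of its tests with nonzero series, the set $J$ of examined indices, and the values of $c$ and $z$ outside $J$. There are at most $2^{O(T+n)}K^{n-r}$ records with $|J|=r$. Fix one, number $J$ as $1,\dots,r$, and let $E$ be the set of restrictions to $J$ of the colorings with this record. It suffices to prove

$$|E|\le2^{O(T+r)}K^r\Delta^{1-r}.\tag{2}$$

Multiply the recorded tests, and substitute the real values, for parameter $\nu$, of all constraints outside $J$. This gives a polynomial $\Phi_\nu(b_1,\dots,b_r)$ that is computed in $O(T)$ operations and depends only on the record. For $c\in E$, put

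$$\varphi_{c,\nu}(\xi)=\Phi_\nu\bigl(\pi(\beta_{c(1)}+\xi_1u),\dots,\pi(\beta_{c(r)}+\xi_ru)\bigr).$$

This function is holomorphic on a ball independent of $\nu$. On a torus shrinking to the origin, it is $1+o(1)$ times a monomial involving every $\xi_j$.

Given $v=(v_2,\dots,v_r)$, apply Lemma 5.1 with $\lambda$ proportional to $(1,v)$, letting $\eta$ and $\delta$ tend slowly to zero. We obtain points $\xi^{(\nu)}\to0$ at which

$$\partial_1\varphi_{c,\nu}\ne0,\qquad\partial_j\varphi_{c,\nu}/\partial_1\varphi_{c,\nu}\to v_j.\tag{3}$$

Let $\Gamma$ be the complex Zariski closure of $\{(y,\pi(y),\partial_u\pi(y))\mid y\in U\}$. It is irreducible, of dimension $\ell$ and degree $O(1)$. Write the points of $\Gamma^r$ as $(y_j,b_j,b'_j)_{j\le r}$, and put $\psi_j=b'_j\cdot\nabla_{b_j}\Phi_\nu$. At the points with $y_j=\beta_{c(j)}+\xi_ju$ given by the chart, $\psi_j$ equals $\partial_j\varphi_{c,\nu}$.

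Let $G_\nu$ be the closure of the graph of $(\psi_2/\psi_1,\dots,\psi_r/\psi_1)$ over $\Gamma^r$. It is irreducible of dimension $\ell r$. By the first two facts, its degree is $2^{O(T+r)}$. By (3), for every $c\in E$ and every $v$, there are points of $G_\nu$ whose $y$-coordinates tend to $(\beta_{c(1)},\dots,\beta_{c(r)})$ and whose last $r-1$ coordinates tend to $v$.

Now consider the polynomials

$$\prod_{j=1}^rP_{c(j)}(y_j)\prod_{j=2}^rv_j^{\alpha_j},\qquad c\in E,\quad0\le\alpha_j\le\Delta.$$

They have degree at most $2r\Delta$. Evaluate them at the limiting points just described, with $c\in E$ and $v\in\{0,\dots,\Delta\}^{r-1}$. The resulting matrix is a tensor product of an identity matrix and Vandermonde matrices, so it is nonsingular. By continuity, the polynomials are linearly independent on $G_\nu$ for large $\nu$. The third fact gives

$$|E|(\Delta+1)^{r-1}\le2^{O(T+r)}\binom{2r\Delta+\ell r}{\ell r}\le2^{O(T+r)}\Delta^{\ell r}.$$

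Since $\Delta^\ell=O(K)$, this proves (2). □

**Theorem 5.3** *There are constants $c_1>0$ and $m_0$, depending only on the format, with the following property. If a compact problem has a basis of size $m\ge m_0$, then for some $\theta$ and every $N\ge2m$, each randomized tree deciding whether $\operatorname{opt}(S)\le\theta$ for $N$ constraints has depth at least $c_1N\log m$.*

*Proof.* Suppose the depth is smaller. At least $(K/e)^n$ colorings use every color exactly $n/K$ times. By Lemma 5.2, the fraction of them that are bad for any one deterministic tree is at most $2^{O(T+n)}\Delta^{1-n/100}$. Since $\Delta=m^{\Omega(1)}$, this is below $1/100$ for small $c_1$ and large $m_0$. So we can fix such a coloring $c$ that is bad for the random tree with probability at most $1/100$.

A tree for which $c$ is not bad can be simulated by a procedure that reads fewer than $n/100$ of the signs $z_j$. At each test, the procedure reads the signs that the test examines. What remains is the standard query bound for an AND of ORs (compare [San95]).

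Let $z$ have exactly one $+1$ in each color, at independent uniform positions. Obtain $z'$ by changing the $+1$ of a uniformly random color to $-1$. By (1), $I(c,z)$ is infeasible and $I(c,z')$ is feasible.

On input $z$, at most $K/10$ colors receive more than $n/(10K)$ reads. In any one color, the first $n/(10K)$ reads find the $+1$ with probability at most $1/10$. So the changed sign is read with probability at most $1/5$. If it is not read, the two runs agree, and one answer is wrong. The error probabilities on $z$ and $z'$ therefore sum to at least $0.99\cdot0.8>2/3$, a contradiction. □

**Theorem 5.4** *A compact problem can be solved in expected $O(n)$ arithmetic operations and sign tests, for $n$ constraints, if and only if its Helly number is finite. If the Helly number is infinite, the expected cost divided by $n$ tends to infinity, and the cost is $\Omega(n\log n)$ for infinitely many $n$.*

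*Proof.* Theorem 3.2 gives one direction. An optimal point decides the threshold question in $O(1)$ further operations. If the Helly number is infinite, Theorem 5.3 applies with arbitrarily large $m$ and every $N\ge2m$. Taking $N=2m$ gives the last claim. □

## 6 Concluding remarks

The lower bound uses compactness only through two consequences: minima are attained, and the optimal value is lower semicontinuous in the constraints. It therefore holds for every semialgebraic problem with these two properties.

For such problems, proving a lower bound reduces to exhibiting large bases. As an example, take the vertices of a regular polygon with $2j+1$ sides. Deleting any vertex reduces the width, so the vertices form a basis for the width problem. They also form a basis for the Euclidean 2-center problem. Any $j+1$ vertices include the ends of a longest diagonal, while after one deletion the vertices split into two runs that fit in smaller disks. Both problems therefore need depth $\Omega(n\log n)$ for all large $n$, even for randomized trees with two-sided error.

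The result can also be read in reverse. Any $o(n\log n)$ algorithm in this model for a compact problem proves a Helly-type theorem for its constraints.

There are several limitations. The constants depend on the dimension, so Theorem 3.2 does not improve the known bounds for linear programming as $d$ grows. The lower bound allows neither the floor function nor root extraction as an operation. Integer programming is not semialgebraic and is not covered. When $h$ is infinite, the full $\Omega(n\log n)$ bound is proved only for infinitely many $n$. It holds for all large $n$ whenever the gaps between basis sizes are at most polynomial, and we do not know whether that is always so. Nor do we know whether the upper bound can be attained deterministically.
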